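# Revenue versus Accuracy in Taxonomy Bandits: The Asymptotic Bayesian Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately an ad-matching policy can estimate all click-through rates for a given sacrifice in revenue. We use the betabinomial taxonomy model of Pandey, Agarwal, Chakrabarti and Josifovski, with a fixed number of page and ad classes, i.i.d. page arrivals and a known horizon $T$. The beta parameters are known, or drawn from a known hyperprior with compact support. Among policies that earn at most $\ell=o(T)$ fewer expected clicks than the Bayes-optimal policy, we prove that the least total mean squared error is $(1+o(1))F(\ell/\ln T)/\ln T$, for an explicit function $F$. This includes $\ell=0$ and budgets of order $\ln T$, which the classical asymptotics of the Bayes regret cannot resolve. The main step bounds a policy's distance from the Lai–Robbins allocation, outside a set of instances of vanishing prior probability, by its shortfall from the exact Bayes optimum.

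## 1 Introduction

Suppose that pages arrive one at a time, an ad is chosen for each, and a click may follow. After $T$ arrivals the system has earned some revenue and has learned something about the click-through rate (CTR) of every page-ad pair. Both outcomes matter, since an ad that is second best today may be needed when the best one runs out.

Pandey, Agarwal, Chakrabarti and Josifovski [12] studied this problem for pages and ads arranged in taxonomies. They judged policies by revenue and by the total mean squared error (MSE) of the CTR estimates. They proved that their policy converges to the optimal matching, and found in simulations that shrinkage lowers MSE at almost no cost in revenue. We determine how far any policy can go on these two criteria in their model, as the horizon grows. Three things make this difficult:

- *The benchmark is not known precisely.* For regular priors the optimal Bayes regret is a constant times $\ln^2T$, with an error of $o(\ln^2 T)$ [8]. The cost of halving the MSE turns out to be of order $\ln T$, well inside that error.
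- *The two criteria depend on different instances.* The leading term of the Bayes regret comes from near-ties. The MSE comes from ads that are clearly inferior.
- *The arms may be dependent.* When block parameters must be learned, showing a poor ad gives information about other ads and pages. Such an impression is not obviously wasted.

**1.1 Our contributions.** We fix the taxonomies, the arrival probabilities and the prior, and let the known horizon grow.

(a) We find the least MSE, with its exact leading constant, for every revenue budget from $0$ to $o(T)$ (Theorem 3.2). The lower bound covers all policies and estimators. Sample means attain it.

(b) We show that, away from ties and extreme CTRs, every impression beyond the Lai–Robbins number costs its full gap relative to the exact Bayes optimum (Theorem 3.1). The additive error is $O(\sqrt{\ln T}\,(\ln\ln T)^3)$. In the two-sided form that we state, this error is optimal up to the factor $(\ln\ln T)^3$.

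(c) It follows that the Bayes-optimal policy attains the Lai–Robbins regret constant in probability under the prior (Corollary 3.1).

Section 2 gives the model and the idea of the proof. Section 3 states the results and Section 4 works an example. Earlier work is discussed in Section 5 and limitations in Section 6. The main proofs are in the appendix.

## 2 Overview

**2.1 The betabinomial model of content match.** There are $u\ge1$ page-classes (rows) and $v\ge2$ ad-classes (columns). Each *cell* $c$ of this matrix has a CTR $p_c$. At each of $T$ steps, row $i$ arrives with probability $w_i>0$, independently of everything else. The policy shows a cell $c$ of that row and observes a Bernoulli($p_c$) click.

Fix $0<a_0\le1\le a_1$. Parameters $(a_c,b_c)_c$ are drawn from an arbitrary distribution on $[a_0,a_1]^{2uv}$. Given these, the $p_c$ are independent Beta($a_c,b_c$) variables. Write $\gamma_c=a_c+b_c$, and let $\rho$ be the resulting prior density of $p$.

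The model of [12] has fixed parameters that are constant on each block of the taxonomy. Our formulation also allows hyperpriors that link the blocks. It allows $a_c<1$, the natural case when clicks are rare. Policies may randomize, and they know $T$, $w$ and $\rho$.

**2.2 Revenue and accuracy.** Let $p_c^*$ be the largest CTR in the row of $c$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. Put
$$\lambda=\ln T,\qquad \Delta_c=p_c^*-p_c,\qquad \sigma_c^2=p_c(1-p_c),\qquad I_c=\mathrm{kl}(p_c,p_c^*),\qquad m_c=\lambda/I_c .$$
Thus $m_c$ is the Lai–Robbins number of impressions [9], with $m_c=\infty$ for a best cell. The symbol $\sum'$ denotes a sum over cells with $\Delta_c>0$.

Let $N_c$ and $S_c$ count the impressions and clicks of $c$. The *Bayes regret* of a policy $\pi$ is $R(\pi)=E\sum_c\Delta_cN_c$. Its minimum $R^*$ is attained by backward induction. The *loss*
$$L(\pi)=R(\pi)-R^*$$
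is the expected number of clicks that $\pi$ gives up relative to the Bayes-optimal policy. For final estimates $\hat p_c$, let $\mathrm{MSE}=\sum_cE(\hat p_c-p_c)^2$. We study the frontier
$$M_T(\ell)=\inf\{\mathrm{MSE}: L(\pi)\le\ell\},$$
where the infimum is over policies and estimators. Expectations include the prior. We write $P_p$ for probability given $p$, and $r(p)$ for the expected regret given $p$.

**2.3 What shrinkage can contribute.** The following bounds hold for every horizon and every size of matrix. Define
$$K=E\sum\nolimits_c\sigma_c\sqrt{\Delta_c}.$$

PROPOSITION 2.1. *Every policy and estimator satisfy*
$$\mathrm{MSE}\ \ge\ E\sum_c\frac{\sigma_c^2}{N_c+\gamma_c}\ \ge\ \frac{K^2}{R(\pi)+E\sum_c\gamma_c\Delta_c}.\tag{2.1}$$
*The sample means $S_c/\max(N_c,1)$ satisfy*
$$\mathrm{MSE}\ \le\ E\sum_c\left[\frac{\sigma_c^2}{N_c+\gamma_c}+\frac{\gamma_c^2}{(N_c+\gamma_c)^2}\right].\tag{2.2}$$

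*Proof.* Given the history and the beta parameters, $p_c$ is Beta($a_c+S_c,\ b_c+N_c-S_c$). A Beta($a,b$) variable $z$ has variance $E[z(1-z)]/(a+b)$. This gives the first inequality, and Cauchy–Schwarz gives the second. The sample mean is within $\gamma_c/(N_c+\gamma_c)$ of the conditional mean of $p_c$, which gives (2.2). ∎

In this sense, shrinkage is worth at most $\gamma_c$ free impressions in cell $c$.

**2.4 High-level description of the argument.** To show that $L(\pi)$ is large, we construct a policy that earns more than $\pi$. This avoids any precise evaluation of $R^*$.

The new policy first runs a short screening phase, which rejects each clearly inferior cell after about $m_c$ impressions. It stores these observations. It then runs $\pi$ from the beginning, answering its requests from the store where possible. Screening is nearly free, because a low-regret policy must request nearly all the stored observations anyway.

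When $\pi$ asks for further impressions of a rejected cell, the new policy simulates the outcome and shows a better ad. Each substitution gains $\Delta_c$. Under a dependent prior the simulation cannot be exact. However, screening estimates the remaining cells so well that the simulation error costs only $O(1)$ clicks.

## 3 The Frontier and the Top-up Policy

**3.1 The limiting curve.** For $\theta\ge0$ and a suboptimal cell $c$, put
$$\nu_c(\theta)=\max\left\{\frac1{I_c},\ \frac{\theta\sigma_c}{\sqrt{\Delta_c}}\right\}.$$
The extra cost and the error of this allocation are
$$\Phi(\theta)=E{\sum}'\Delta_c\Big(\nu_c(\theta)-\frac1{I_c}\Big),\qquad \Psi(\theta)=E{\sum}'\frac{\sigma_c^2}{\nu_c(\theta)}.$$

The function $\Phi$ is continuous and convex, with $\Phi(0)=0$. It is positive for $\theta>0$, because $\rho>0$ on the open cube and $I_c\to\infty$ as $p_c^*\to1$. Hence it is an increasing bijection of $[0,\infty)$, and we define
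$$F(x)=\Psi(\Phi^{-1}(x)).$$

Since $I_c\le-\ln(1-p_c^*)$, we have $EI_c^2<\infty$. By dominated convergence, $\Psi$ is continuous, and both $\Phi(\theta)/\theta$ and $\theta\Psi(\theta)$ increase to $K$ as $\theta\to\infty$. Therefore
$$F(0)=E{\sum}'\sigma_c^2I_c,\qquad \lim_{x\to\infty}xF(x)=K^2.$$
So $(1+x)F(x)$ extends to a positive continuous function on $[0,\infty]$. It follows that
$$F(x)\asymp\frac1{1+x},\qquad \frac{F(x')}{F(x)}\to1\ \text{ uniformly as }\ \frac{|x'-x|}{1+x}\to0.\tag{3.1}$$

**3.2 Allocation.** The following policy buys accuracy at the end of the horizon.

> POLICY 1. (*Top-up*$(\pi_0,t,\beta)$)
>
> **Parameters.** A base policy $\pi_0$, a scale $t>0$ and a level $\beta\in(0,1)$. Set $t_1=\lceil2v(t/\beta+1)/\min_iw_i\rceil$.
>
> **First stage.** Follow $\pi_0$ for $T-t_1$ steps. From the sample means compute $\hat g_c=\hat\sigma_c/\sqrt{\hat\Delta_c}$, clipped to $[\beta,1/\beta]$. Take $\hat g_c=1/\beta$ if $\hat\Delta_c=0$.
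>
> **Second stage.** In the arriving row, show any cell with fewer than $t\hat g_c$ impressions in total. If there is none, show the cell with the best first-stage sample mean.

**3.3 Guarantees.** Let $G_\delta$ be the set of CTR matrices with all entries in $[\delta,1-\delta]$ and in which the best cell of each row leads the others by at least $\delta$. Its prior probability is $1-O(\delta^{a_0})$. All limits below are as $T\to\infty$, with $u,v,w$ and the prior fixed.

THEOREM 3.1. *Fix $A\ge1$ and put $\delta=\lambda^{-A}$. There is a constant $C$ such that, for all large $T$, every policy satisfies*
$$\frac{\sqrt\lambda}{C}\ \le\ E\Big[\mathbf 1\{p\in G_\delta\}{\sum}'\Delta_c\,|N_c-m_c|\Big]\ \le\ \Big(1+\frac1\lambda\Big)L(\pi)+C\sqrt\lambda\,(\ln\lambda)^3 .$$

THEOREM 3.2. *Uniformly over $\ell\ge0$,*
$$M_T(\ell)\ge(1-o(1))\,\frac{F(\ell/\ln T)}{\ln T}.$$
*For every nonnegative sequence $\ell=o(T)$,*
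$$M_T(\ell)=(1+o(1))\,\frac{F(\ell/\ln T)}{\ln T}.$$
*This value is attained by sample means, under the Bayes-optimal policy or under Top-up applied to it.*

Both theorems are proved in the appendix, along with the following consequence.

COROLLARY 3.1. *Consider policies with $L(\pi)=o(\ln T)$, such as the Bayes-optimal policies. Their sample means have* $\mathrm{MSE}=(F(0)+o(1))/\ln T$, *and no estimator improves this constant. Moreover,*
$$\frac{r(p)}{\ln T}\to{\sum}'\frac{\Delta_c}{I_c}$$
*in probability under the prior.*

There are thus three regimes. A budget of $o(\ln T)$ clicks buys no first-order gain in accuracy. Budgets of order $\ln T$ trace the curve $F$. When $\ln T\ll\ell\ll T$, the product $\ell\, M_T(\ell)$ tends to $K^2$.

## 4 An Example

Take one page-class and two ad-classes with independent uniform priors. The ordered CTRs $p<q$ have density 2. Since $\int_p^1\mathrm{kl}(p,q)\,dq=p\ln p+1-p$,
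$$F(0)=2\int_0^1p(1-p)(p\ln p+1-p)\,dp=\frac5{72},\qquad K=\frac43\int_0^1\sqrt p\,(1-p)^2dp=\frac{64}{315}.$$
The Bayes-optimal policy therefore has MSE asymptotic to $5/(72\ln T)$. Giving up $\ell$ clicks, with $\ln T\ll\ell\ll T$, lowers this to $(64/315)^2/\ell$ asymptotically, and no further. At every finite horizon, (2.1) gives
$$\mathrm{MSE}\ge\frac{(64/315)^2}{R(\pi)+2/3}.$$

## 5 Related Work

The model and the two criteria come from [12], where MSE is studied by simulation. Several later papers analyze the conflict between reward and estimation. Erraqabi et al. [3] optimize a weighted combination of average reward and normalized error. Simchi-Levi and Wang [14] determine, up to constant factors, a minimax trade-off in which the estimation error scales as the inverse square root of the regret. Lin, Ham and Bojinov [11] study a combined objective against an oracle allocation that depends on the horizon. Qin and Russo [13] obtain a sharp frontier for another pair of criteria, regret and the length of a best-arm identification experiment.

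These results are frequentist. The inverse relation in (2.1) is a Bayesian counterpart of that in [14]. Theorem 3.2 gives the exact constant and replaces regret by the loss against the Bayes optimum. It also describes the regime in which the inverse relation fails.

Lai [8] found the leading term of the optimal Bayes regret under regularity conditions, and Atsidakou et al. [1] give finite-time upper bounds. Such results cannot determine the allocation at fixed gaps: adding $O(\ln T)$ impressions to any cells leaves the leading term unchanged. Kaufmann [7] and Lattimore [10] analyze the frequentist regret of Bayesian index policies. We know of no earlier counterpart of Theorem 3.1 for the exact Bayes optimum.

Several ingredients are classical. The rule $\sigma_c/\sqrt{\Delta_c}$ is the optimal stratified allocation under unequal sampling costs [2]. Lemma A.1 uses successive elimination [4]. Lemma A.3 is a quantitative, prior-averaged form of the change of measure in [9]. The screening test uses relative-entropy confidence bounds as in [5, 8]. Feeding stored rewards to a simulated policy is a device used for delayed feedback in [6].

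## 6 Discussion

The theorems concern a fixed matrix and a long, known horizon, and their error terms decay slowly. They are consistent with the gains from shrinkage reported in [12]. Those experiments averaged ten impressions per cell with $\gamma=10$, so $\gamma$ extra impressions were substantial. Of our results, only Proposition 2.1 applies in that regime.

Attaining the frontier at very small budgets uses the Bayes-optimal policy, which is expensive to compute. The proof for Top-up works for any base policy with $R(\pi_0)\le\lambda^4$, at an additional loss of $L(\pi_0)$. For $\ell\gg\ln^2T$, the elimination policy of Lemma A.1 therefore suffices.

The convergence in Corollary 3.1 is in probability under the prior, and we do not claim it at every instance. We also leave open the frontier for taxonomies that grow with $T$.

## Appendix

Five lemmas lead to the proofs of the two theorems. Throughout, $T$ is large. The constant $C$ may change from line to line, but depends on neither $T$ nor the policy.

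Three properties of the prior follow directly from the form of the beta density.

- **(P1)** Given the beta parameters and the other CTRs, $p_c$ lies in any interval of length $z$ with probability at most $Cz^{a_0}$. Hence $P(p\notin G_z)\le Cz^{a_0}$.
- **(P2)** For small $z$, we have $z^C\le\rho\le z^{-C}$ on $[z/2,1-z/2]^{uv}$.
- **(P3)** If all the ratios $p_c/p_c'$ and $(1-p_c)/(1-p_c')$ lie in $[e^{-\zeta},e^\zeta]$, then $\rho(p)\le e^{C\zeta}\rho(p')$.

We also use Chernoff's bound. If $\bar X$ is the mean of $s$ independent Bernoulli($x$) variables, then $P(\bar X<x,\ s\,\mathrm{kl}(\bar X,x)\ge z)\le e^{-z}$, and likewise for $\bar X>x$.

### Preliminary bounds

LEMMA A.1. *Let $h\ge2$ be an integer.*

*(a) For every cell, $E[\Delta_c\min(h,1/I_c)]\le C\ln h$.*

*(b) There is a policy for $h$ visits to a single row whose Bayes regret is at most $C\ln^2h$, and whose expected regret given any $p$ is at most $C\sqrt{h\ln h}$. Consequently $R^*\le C\lambda^2$.*

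*Proof.* Let $\varphi(x)=\arcsin\sqrt x$ and $d=d(x,y)=|\varphi(x)-\varphi(y)|$. Since $\sqrt{xy}+\sqrt{(1-x)(1-y)}=\cos d$, Jensen's inequality gives
$$\mathrm{kl}(x,y)\ge-2\ln\cos d\ge d^2.$$
Also $|x-y|=\sin(\varphi(x)+\varphi(y))\sin d$. This is at most $d$, and at most $d\sin2\varphi(x)+d^2$.

(a) It suffices to bound $E[\,|p_c-p_{c'}|\min(h,d(p_c,p_{c'})^{-2})]$ for each other cell $c'$ in the row. Condition on $p_{c'}$ and the beta parameters. The density of $\varphi(p_c)$, multiplied by $\sin2\varphi(p_c)$, equals
$$4p_c^{a_c}(1-p_c)^{b_c}/\mathrm B(a_c,b_c)\le C.$$
So the expectation is at most $1+C\int_0^{\pi/2}z\min(h,z^{-2})\,dz\le C\ln h$.

(b) Show the surviving cells in rounds, and put $\omega_s=\sqrt{2\ln h/s}$. After round $s$, drop every cell whose sample mean is more than $2\omega_s$ below the best on the $\varphi$ scale.

By Chernoff's bound, with probability at least $1-2v/h$, all estimates for all $s\le h$ are within $\omega_s$ of the truth on that scale. A best cell then survives, and $c$ is dropped once $4\omega_s<d_c:=d(p_c,p_c^*)$. The expected regret given $p$ is therefore at most
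$$3v+\sum_c\Delta_c\min\big(h,\ 32\ln h/d_c^2\big).$$
The bound given $p$ follows from $\Delta_c\le d_c$, and the Bayes bound follows from the calculation in (a). To bound $R^*$, run this policy in each row with $h=T$. ∎

Fix $A\ge1$ and $\delta=\lambda^{-A}$, and set
$$\Lambda=\ln\lambda,\qquad \varepsilon=\frac{\Lambda^2}{\sqrt\lambda},\qquad n=\lceil\lambda^{4A+20}\rceil,\qquad \eta=n^{-1/a_0},\qquad \bar m_c=\min(m_c,n).$$
Then $\eta\le1/n$ and $P(p\notin G_\eta)\le C/n$. Lemma A.1(a) gives
$$E[\Delta_c\bar m_c]\le C\lambda\Lambda.\tag{A.1}$$
Let $X_{c,1},X_{c,2},\dots$ be the successive rewards of $c$, and let $\bar X_{c,s}$ be the mean of the first $s$.

LEMMA A.2. *Let $p\in G_\eta$, let $c$ be suboptimal, and let $|q-p_c^*|\le2\eta^3$. For an integer $0\le s\le\min(n,2m_c+1)$, let $Z_s$ be the log-likelihood ratio of $p_c$ against $q$ on $X_{c,1},\dots,X_{c,s}$. Then*
$$P_p\big(|Z_s-sI_c|>\varepsilon\lambda/2\big)\le1/n .$$

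*Proof.* On $[\eta/2,1-\eta/2]$, the derivative of $\mathrm{kl}(p_c,\cdot)$ is at most $4/\eta$ in absolute value. Hence $|E_pZ_s-sI_c|\le8n\eta^2\le1$.

Each increment $\xi$ of $Z_s$ satisfies $|\xi|\le J:=\ln(2/\eta)\le C\Lambda$. In particular, $E_pZ_s\le2\lambda+J+1\le3\lambda$. The inequality $x^2\le(2+|x|)(e^{-x}-1+x)$ and the identity $E_pe^{-\xi}=1$ give $E_p\xi^2\le(2+J)E_p\xi$. Thus $Z_s$ has variance at most $C\Lambda\lambda$.

Since $\varepsilon\lambda=\Lambda^2\sqrt\lambda$, Bernstein's inequality bounds the probability by $2\exp(-\Lambda^3/C)\le1/n$. ∎

LEMMA A.3. *Suppose $R(\pi)\le\lambda^4$. Let $N_c'$ count the impressions of $c$ in the first $\lceil T/2\rceil$ steps. Then*
$$P\big(N_c'<(1-\varepsilon)\bar m_c\big)\le C/n .$$

*Proof.* Let $c$ lie in row $i$. By Chebyshev's inequality, that row arrives at least $w_iT/4$ times in these steps, except with probability $C/T$. So for any instance $p'$ in which $c$ leads its row by at least $\eta^3$, Markov's inequality gives
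$$P_{p'}(N_c'\le n)\le C\big(1+\eta^{-3}r(p')\big)/T.\tag{A.2}$$
Integrating (A.2) handles the instances of $G_\eta$ in which $c$ is best.

Now let $p\in G_\eta$ with $c$ suboptimal. Obtain $p'$ by replacing $p_c$ with $q=p_c^*+\eta^3(1+p_c)$, and put $s=\lfloor(1-\varepsilon)\bar m_c\rfloor$. The event $\{N_c'\le s\}$ depends on the rewards of $c$ only through the first $s$. By a change of measure, Lemma A.2 and (A.2),
$$\begin{aligned}
P_p(N_c'\le s)&\le P_p\big(Z_s>(1-\varepsilon/2)\lambda\big)+e^{(1-\varepsilon/2)\lambda}P_{p'}(N_c'\le s)\\
&\le 1/n+Ce^{-\varepsilon\lambda/2}\big(1+\eta^{-3}r(p')\big).
\end{aligned}$$

With the other coordinates fixed, the map $p_c\mapsto q$ is affine with slope $\eta^3$. Both $p$ and $p'$ lie in $[\eta/2,1-\eta/2]^{uv}$. By (P2), the integral of $r(p')\rho(p)$ over these $p$ is at most $\eta^{-C}R(\pi)\le\lambda^C$. The factor $e^{-\varepsilon\lambda/2}$ decays faster than every power of $\lambda$. Adding $P(p\notin G_\eta)$ completes the proof. ∎

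### Improving a given policy

Fix a policy $\pi$ with $R(\pi)\le\lambda^4$, and put $h=\lceil\eta^{-10}\rceil$. Besides its *main* rewards $X_{c,k}$, give each cell an independent sequence of *auxiliary* rewards with the same mean. Reading the next unused reward of either sequence is equivalent to an ordinary impression.

> POLICY 2. (*Screen and replay*)
>
> **Screening.** Each row $i$ spends its first $2h+vn$ visits as follows.
>
> 1. Run the policy of Lemma A.1(b) for $h$ visits on auxiliary rewards. Let the *filler* $f_i$ be the cell shown at a uniformly random one of these visits.
> 2. Show $f_i$ for $h$ visits on auxiliary rewards. Let $q_i$ be their mean minus $\sqrt{\lambda/h}$.
> 3. Reserve $n$ visits for each cell $c$ of the row, and show $c$ on main rewards. If $c\ne f_i$, stop and *reject* $c$ at the first $s\le n$ for which
> $$\bar X_{c,s}<q_i\quad\text{and}\quad s\,\mathrm{kl}(\bar X_{c,s},q_i)\ge\lambda+\ln n.$$
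> Let $\tau_c$ be this $s$, or $n$ if $c$ is not rejected.
>
> Unused visits, and visits made while other rows finish, go to $f_i$ on auxiliary rewards. Let $t_0$ be the time at which all rows have finished, and $H$ the history up to then.
>
> **Imputation.** If every unrejected cell has $\bar X_{c,n}\in[n^{-1/4},1-n^{-1/4}]$, let $D$ be the set of rejected cells. Otherwise let $D=\emptyset$. Let $U$ be the complement of $D$. Write $\Pi_H(\cdot\mid y)$ for the law on the coordinates in $D$ with density proportional to $z\mapsto\rho(y,z)\,\mathrm{lik}_H(z)$. Here $\mathrm{lik}_H$ is the likelihood of all rewards observed from $D$. If $D\neq\emptyset$, draw $\tilde p_D$ from $\Pi_H(\cdot\mid(\bar X_{c,n})_{c\in U})$.
>
> **Replay.** Run $\pi$ from its first step on the next $T$ arrivals. Answer its $k$-th request for a cell $c$ of row $i$ as follows.
>
> - If $k\le\tau_c$, report the stored reward $X_{c,k}$ and show $f_i$.
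> - If $k>\tau_c$ and $c\in U$, show $c$ and report $X_{c,k}$.
> - If $k>\tau_c$ and $c\in D$, report a simulated Bernoulli($\tilde p_c$) reward and show $f_i$.
>
> The substituted impressions of $f_i$ use auxiliary rewards, which are ignored.

The first $T$ steps of this procedure form a valid policy, and regret per step is nonnegative. Its expected regret over all $t_0+T$ steps is therefore at least $R^*$.

For the analysis, define the *ideal replay* by reporting $X_{c,k}$ in the third case as well. From now on, $N_c$ is the number of requests for $c$ in the ideal replay. There $\pi$ sees exactly the main rewards and fresh i.i.d. arrivals. So $(p,(N_c)_c)$ has the same law as in an ordinary run of $\pi$.

We use two events. Let $\mathcal E$ be the event that:

- every mean in step 2 is within $\sqrt{\lambda/h}$ of $p_{f_i}$;
- every $\bar X_{c,n}$ is within $\sqrt{\lambda/n}$ of $p_c$;
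- every rejected cell $c$ of each row $i$ has $p_c<q_i$.

Hoeffding's inequality handles the first two conditions. If $p_c\ge q_i$, Chernoff's bound shows that rejection at any given $s$ has probability at most $1/(nT)$. Thus $P(\mathcal E^c)\le C/T$. On $\mathcal E$, every rejected cell is worse than the filler of its row.

Let $\mathcal Q$ be the event that, in every row, $\Delta_{f_i}\le\eta^3$ and $q_i$ is within $2\eta^3$ of the best CTR. Lemma A.1(b) gives $E_p\Delta_{f_i}\le C\sqrt{\ln h/h}\le\eta^4$. Also $2\sqrt{\lambda/h}\le\eta^3$. By Markov's and Hoeffding's inequalities,
$$P_p(\mathcal Q^c)\le C/n\quad\text{for every }p.\tag{A.3}$$
Given $p$, the pairs $(f_i,q_i)$ are independent of the main rewards and of $(N_c)_c$.

Let $f(c)$ denote the filler of the row of $c$, and define the gain from substitution by
$$W=\sum_{c\in D}(p_{f(c)}-p_c)(N_c-\tau_c)_+ .$$
Then $|W|\le T$ always, and $W\ge0$ on $\mathcal E$.

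LEMMA A.4. $\displaystyle EW\le L(\pi)+E\sum_c\Delta_c(\tau_c-N_c)_++C\Lambda^2 .$

*Proof.* Step 1 costs at most $C\ln^2h\le C\Lambda^2$ in expectation. The time $t_0$ depends only on the arrivals and has mean at most $Ch$. It is independent of $\Delta_{f_i}$, whose mean is at most $C\ln^2h/h$. So the expected regret of screening is at most
$$E\sum_c\Delta_c\tau_c+C\Lambda^2.\tag{A.4}$$

The regret of the ideal replay equals
$$\sum_c\Delta_c(N_c-\tau_c)_+-W+\sum_c\Delta_{f(c)}\min(N_c,\tau_c).\tag{A.5}$$
The last sum has mean at most $C\Lambda^2$. Since $EW\ge-C$, the mean of (A.5) is at most $2\lambda^4$.

We next compare the real and ideal replays. Both show only cells of $U$. In either replay, let $Y\in[0,T]$ be the regret measured against the best cell of $U$ in each arriving row. Then $Y$ never exceeds the true replay regret, and equals it on $\mathcal E$.

Condition on $H$ and $p_U$. If $D=\emptyset$, the two replays coincide. Otherwise, let $\psi(z)\ge0$ be the conditional mean of $Y$ when the rewards reported for $c\in D$, beyond the stored ones, are independent Bernoulli($z_c$) variables.

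The likelihood of $H$ factors over cells, so $\Pi_H(\cdot\mid p_U)$ is the conditional law of $p_D$. The conditional means of $Y$ in the ideal and real replays are therefore, respectively,
$$\int\psi(z)\,\Pi_H(dz\mid p_U)\qquad\text{and}\qquad\int\psi(z)\,\Pi_H\big(dz\mid(\bar X_{c,n})_{c\in U}\big).$$

Suppose that $|\bar X_{c,n}-p_c|\le\sqrt{\lambda/n}$ for all $c\in U$. This condition is determined by $(H,p_U)$, and it holds on $\mathcal E$. Because $D\ne\emptyset$, these sample means lie in $[n^{-1/4},1-n^{-1/4}]$. Hence (P3) applies with $\zeta=2\sqrt\lambda\,n^{-1/4}\le\lambda^{-5}$, uniformly in $z$. Applying it to both the densities and their normalizing constants shows that the second law is at most $1+C\lambda^{-5}$ times the first.

The exceptional events contribute at most $T\cdot C/T$. So the mean regret of the real replay is at most $1+C\lambda^{-5}$ times the mean of (A.5), plus $C$. This exceeds the mean of (A.5) by at most $C$.

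Finally, add (A.4) and use $\tau+(N-\tau)_+=N+(\tau-N)_+$. This gives
$$R^*\le R(\pi)+E\sum_c\Delta_c(\tau_c-N_c)_+-EW+C\Lambda^2. \qquad∎$$

LEMMA A.5. *For every cell,*
$$E[\Delta_c(\tau_c-\bar m_c)_+]+E[\Delta_c(\bar m_c-N_c)_+]\le C\sqrt\lambda\,\Lambda^3 .$$

*Proof.* By Lemma A.3 and $\bar m_c\le n$, the second term is at most $\varepsilon E[\Delta_c\bar m_c]+C$.

For the first term, condition on $p\in G_\eta$ with $c$ suboptimal in row $i$, and on fillers and thresholds satisfying $\mathcal Q$. Then $f_i$ is the best cell of the row, and $p_c<q_i$. Put $s=\lceil(1+\varepsilon)m_c\rceil$.

Suppose $s\le n$. Lemma A.2 with $q=q_i$ shows that, with probability at least $1-1/n$,
$$s\,\mathrm{kl}(\bar X_{c,s},q_i)-s\,\mathrm{kl}(\bar X_{c,s},p_c)=Z_s\ge(1+\varepsilon/2)\lambda\ge\lambda+\ln n.$$
As a function of $\bar X_{c,s}$, the quantity $Z_s$ is decreasing, and it is negative at $q_i$. So this event forces $\bar X_{c,s}<q_i$, and $c$ is rejected by time $s$. If $s>n$, then $\tau_c\le s$ trivially.

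Together with (P1) and (A.3), this gives
$$P\big(\Delta_c>0,\ \tau_c>(1+\varepsilon)\bar m_c+1\big)\le C/n.$$
Since $\tau_c\le n$, the first term is also at most $\varepsilon E[\Delta_c\bar m_c]+C$. Now apply (A.1). ∎

### Proof of Theorem 3.1

On $G_\delta$, Pinsker's inequality gives $m_c\le\lambda/(2\delta^2)\le n$ for suboptimal cells, so $\bar m_c=m_c$.

*Upper bound.* If $R(\pi)>\lambda^4$, then $L(\pi)\ge\lambda^4/2$. By (A.1) and Lemma A.1(b), the expectation in the theorem is at most
$$R(\pi)+C\lambda\Lambda\le L(\pi)+C\lambda^2\le(1+1/\lambda)L(\pi).$$

Now suppose $R(\pi)\le\lambda^4$, and put $V=\sum_c\Delta_c(N_c-\tau_c)_+$. Consider the event $\{p\in G_\delta\}\cap\mathcal Q\cap\mathcal E$. On it, every filler is the best cell of its row. Every suboptimal cell $c$ of row $i$ has $q_i-\bar X_{c,n}\ge\delta/2$. It is therefore rejected, by Pinsker's inequality and $n\delta^2/2\ge\lambda+\ln n$.

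The remaining cells have sample means in $[\delta/2,1-\delta/2]$, and $\delta/2\ge n^{-1/4}$. So on this event $D$ is exactly the set of suboptimal cells, and $W=V$.

Since $W\ge0$ on $\mathcal E$ and $|W|,V\le T$, we obtain
$$E[\mathbf 1\{p\in G_\delta\}V]\le EW+2T\,P(\mathcal E^c)+E\Big[\mathbf 1_{\mathcal Q^c}\sum_c\Delta_cN_c\Big].$$
By (A.3) and conditional independence, the last term is at most $CR(\pi)/n$. The right side is therefore at most $EW+C$.

Now use the inequalities
$$\begin{aligned}
|N_c-\bar m_c|&\le(N_c-\tau_c)_++(\tau_c-\bar m_c)_++(\bar m_c-N_c)_+,\\
(\tau_c-N_c)_+&\le(\tau_c-\bar m_c)_++(\bar m_c-N_c)_+ .
\end{aligned}$$
By Lemmas A.4 and A.5, the expectation in the theorem is at most $L(\pi)+C\sqrt\lambda\,\Lambda^3$.

*Lower bound.* Fix a cell $c$. Let $\mathcal A$ be the event that $p\in G_{1/8}$, $p_c\in[1/8,1/4]$ and $p_c^*\in[1/2,3/4]$. It has positive probability, independent of $T$. On $\mathcal A$ we have $m_c\le C\lambda$ and $\partial m_c/\partial p_c\ge\lambda/C$.

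Condition on the history, the beta parameters and the other CTRs. Stirling's formula gives
$$z^a(1-z)^b/\mathrm B(a,b)\le C\sqrt{a+b}\qquad(a,b\ge a_0,\ 0\le z\le1).$$
So the conditional density of $p_c$ on $[1/8,1/4]$ is at most $C\sqrt{N_c+1}$.

For $0<\kappa\le1$, the values of $p_c$ for which $\mathcal A$ holds and $|N_c-m_c|\le\kappa\sqrt\lambda$ have Lebesgue measure at most $C\kappa/\sqrt\lambda$. There are no such values unless $N_c\le C\lambda$. Hence
$$P\big(\mathcal A,\ |N_c-m_c|\le\kappa\sqrt\lambda\big)\le C\kappa.$$
Choose $\kappa$ so that this is at most $P(\mathcal A)/2$. Since $\Delta_c\ge1/4$ on $\mathcal A$, the expectation in the theorem is at least $\kappa\sqrt\lambda\,P(\mathcal A)/8$. ∎

### Proof of Theorem 3.2

Write $x=\ell/\lambda$.

*Lower bound.* Let $L(\pi)\le\ell$. If $\ell>\lambda^3$, then (2.1) and $R^*\le C\lambda^2$ give
$$\mathrm{MSE}\ge\frac{K^2}{\ell+C\lambda^2}=(1-o(1))\frac{F(x)}\lambda.$$

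Suppose $\ell\le\lambda^3$. For $\theta>0$, the convex function
$$z\mapsto\frac{\sigma_c^2}{1/I_c+z}+\frac{\Delta_cz}{\theta^2}$$
is minimized over $z\ge0$ at $z=\nu_c(\theta)-1/I_c$. Sum over the suboptimal cells and take expectations, with $\theta=\Phi^{-1}(x')$. This shows that, for any $x'>0$ and any random variables $z_c\ge0$,
$$E{\sum}'\Delta_cz_c\le x'\quad\Longrightarrow\quad E{\sum}'\frac{\sigma_c^2}{1/I_c+z_c}\ge F(x').\tag{A.6}$$

Apply Theorem 3.1 with $A=6/a_0$, and take
$$z_c=\mathbf 1\{p\in G_\delta\}\,\frac{(N_c-m_c)_++\gamma_c}{\lambda}.$$
The hypothesis of (A.6) holds with $x'=(1+1/\lambda)x+C\Lambda^3/\sqrt\lambda$. On $G_\delta$ we have $N_c+\gamma_c\le\lambda(1/I_c+z_c)$. By (2.1), (A.6), Cauchy–Schwarz and (P1),
$$\lambda\cdot\mathrm{MSE}\ge F(x')-E\Big[\mathbf 1\{p\notin G_\delta\}{\sum}'\sigma_c^2I_c\Big]\ge F(x')-C\lambda^{-3}.$$
Since $x\le\lambda^2$, (3.1) shows that the right side is $(1-o(1))F(x)$, uniformly.

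*Upper bound.* Let $\pi_0$ be Bayes-optimal, so that $R(\pi_0)\le\lambda^4$. By passing to subsequences, we may assume that $x$ has a limit in $[0,\infty]$.

Suppose first that the limit is $0$. For any policy with $R\le\lambda^4$, Lemma A.3 and (2.2) show that the sample means satisfy
$$\mathrm{MSE}\le\frac{E\sum'\sigma_c^2I_c}{(1-\varepsilon)\lambda}+\frac{C\sum_cEI_c^2}{\lambda^2}+\frac Cn=\frac{F(0)+o(1)}\lambda.\tag{A.7}$$
So $\pi_0$ itself suffices.

Suppose now that the limit is positive or infinite. Fix $\alpha\in(0,1/2)$, and set $\theta=\Phi^{-1}((1-\alpha)x)$ and $t=\theta\lambda$. Then $\theta$ is bounded away from zero, and hence so are $\Phi(\theta)/\theta$ and $\theta\Psi(\theta)$. In particular,
$$\lambda=O(t),\qquad t=O(\ell)=o(T).$$

Run *Top-up*$(\pi_0,t,\beta)$ with a small fixed $\beta$. Let $N_c^0$ be the counts at the end of the first stage. For suboptimal $c$, let $g_c=\sigma_c/\sqrt{\Delta_c}$, and let $g_c^\beta$ be its value clipped to $[\beta,1/\beta]$.

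By Lemma A.3, every $N_c^0$ tends to infinity in probability, and $N_c^0\ge m_c-o_P(t)$ for suboptimal cells. By the strong law, the first-stage sample means are consistent. Thus $\hat g_c\to g_c^\beta$ in probability on suboptimal cells, and the gap of each empirical leader tends to zero in mean.

The second stage has $O(t)$ steps. By bounded convergence and $g_c^\beta\le g_c+\beta$, its expected regret is at most
$$E{\sum}'\Delta_c(tg_c^\beta-m_c)_++o(t)\le\lambda\Phi(\theta)+uv\beta t+o(t).$$
Here $\lambda\Phi(\theta)=(1-\alpha)\ell$. The first stage has expected regret at most $R(\pi_0)$. So the loss is at most $\ell$ once $\beta$ is small enough and $T$ is large.

It remains to bound the MSE. By Chernoff's bound, all the targets $t\hat g_c$ are met except with probability at most $ue^{-t/2}$. That exception contributes $o(1/t)$ to (2.2).

When the targets are met, every cell has $N_c\ge\beta t$, and every suboptimal cell has $N_c\ge\max(m_c,tg_c^\beta)-o_P(t)$. A best cell has $N_c/t\to\infty$ in probability. Indeed, $R(\pi_0)\le\lambda^4$ implies that suboptimal cells take $o_P(T)$ first-stage impressions, and $t=o(T)$.

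By (2.2) and bounded convergence,
$$t\cdot\mathrm{MSE}\le E{\sum}'\frac{t\sigma_c^2}{\max(m_c,tg_c^\beta)}+o(1)\le\theta\Psi(\theta)+uv\beta+o(1).$$
The last inequality holds because either $g_c^\beta\ge g_c$ or $g_c^\beta=1/\beta$. Therefore
$$\mathrm{MSE}\le\big(1+O(\beta)+o(1)\big)\frac{F((1-\alpha)x)}{\lambda}.$$
Let $T\to\infty$, then $\beta\to0$, then $\alpha\to0$, and apply (3.1). ∎

### Proof of Corollary 3.1

The statement about MSE combines (A.7) with the lower bound of Theorem 3.2. By Theorem 3.1 and Jensen's inequality,
$$E\Big[\mathbf 1\{p\in G_\delta\}\,\Big|\frac{r(p)}{\lambda}-{\sum}'\frac{\Delta_c}{I_c}\Big|\Big]\to0 .$$
Since $P(p\in G_\delta)\to1$, the convergence in probability follows. ∎
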